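\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathscr{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ent}{\mathfrak{E}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Risk Bound for\\
Coupled Training with Privileged Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coupled training fits a predictor together with an auxiliary model that sees
features available only during training. Shi, Hagrass, and Klusowski bounded
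the risk of this predictor through a six-step empirical process argument. We
give a short, self-contained proof of their theorem. The idea is to divide the
observed sample into two parts in every possible way and to integrate out one
part. After an application of Jensen's inequality, the average over the
divisions factors into terms that are each at most one. The proof uses no ghost
sample, no contraction argument, and no outside concentration inequality. It
gives the theorem under the original assumptions, with the explicit constant
$256$, and it also allows a coarser cover.
\end{abstract}

\section{Introduction}\label{sec:intro}

Training data often contain measurements that a deployed predictor will never
see. Such \emph{privileged} features can be used to label additional examples,
but poor labels can do more harm than good. To control this effect,
\citet{shi2026} fit a \emph{deployment model} and a \emph{rich-view model}
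through a single objective. Their main statistical result (Theorem~2.7 of that
paper) bounds the prediction error of the deployment model by the empirical
entropy of the two model classes. This paper gives a simpler proof of that
result.

\paragraph{Problem Formulation.}
Let $X$ be the deployment features, $W$ the privileged features, and $Y$ a
square-integrable response, and put $Z=(X,W)$. The data $\cD$ consist of
$N=n+m$ independent observations, where $n,m\ge1$. For $i\le n$ we see a copy
$S_i=(Z_i,Y_i)$ of $(Z,Y)$, and for $i>n$ only a copy $S_i=Z_i$ of $Z$. The two
regression functions are
\[
\mu(x)\coloneqq\E[Y\mid X=x],\qquad \eta(z)\coloneqq\E[Y\mid Z=z],
\]
and the target is $\mu$. Given $\lambda\ge0$, coupled training scores a
deployment model $f\in\F$ and a rich-view model $g\in\G$ by
\begin{equation}\label{eq:objective}
\hat{\mathcal L}(f,g)\coloneqq\frac1N\Bigg(
\sum_{i\le n}\Big[(f(X_i)-Y_i)^2+\lambda(g(Z_i)-Y_i)^2\Big]
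+\sum_{i>n}(g(Z_i)-f(X_i))^2\Bigg).
\end{equation}
The difficulty is to compare this objective with its expectation, uniformly in
$(f,g)$ and at rate $1/N$, using only covers that depend on the data.

\paragraph{The Original Argument.}
\citet[Theorem~C.2]{shi2026} make the comparison by adapting Theorem~11.4 of
\citet{gyorfi2002}. They first introduce a ghost sample. They then replace
population second moments by empirical ones, which requires a second uniform
deviation inequality \citep[Theorem~11.6]{gyorfi2002} for each block of data.
Random signs, a cover, and Bernstein's inequality lead to a tail bound with
three products of covering numbers. These are reduced to one covering number,
and the tail is integrated.

\paragraph{Our Contributions.}
The risk bound is due to \citet{shi2026}. What we add is the following.
\begin{itemize}
\item \textbf{One Elementary Lemma.} Lemma~\ref{lem:split} replaces the whole
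argument above. Its proof consists of Jensen's inequality, the expansion of a
product, and the bound $\cosh t\le e^{t^2/2}$. It treats labeled and unlabeled
observations together, with a single cover.
\item \textbf{The Full Theorem.} We recover the bound for arbitrary estimators,
with the same correlation factor, the same empirical comparison term, and the
same dependence on all parameters (Theorem~\ref{thm:risk}). The universal
constant becomes $256$, and a deviation bound comes with no further work.
\end{itemize}

\subsection{Uniform Deviations by Random Splitting}

Let $h_i$ be the rescaled excess loss of a candidate pair on observation $i$.
For a subset $I$ of the indices, consider the score
\[
R_I=\sum_{i\notin I}(h_i-2h_i^2)-\sum_{i\in I}h_i .
\]
We average over $I$ in two ways. If we first integrate out the observations
outside $I$, the average of $R_I$ is half of
$\sum_i(\E h_i-2\E h_i^2-h_i)$, which is the quantity to be controlled. If
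instead we hold all observations fixed, the average of $e^{R_I}$ is a product
of $N$ factors, none larger than one. The second calculation is deterministic,
so a data-dependent cover can be used in it.

The squares $h_i^2$ appear only in the part that is integrated out. Hence we
never have to estimate an empirical second moment. The population second
moments are handled by a Pythagorean identity, which also identifies the
population minimizer and yields the correlation factor.

\subsection{Related Work}

\paragraph{Learning Using Privileged Information.}
Learning with training-only features goes back to \citet{vapnik2009}.
\citet{xia2024} analyze a two-stage method in which a rich-view model labels
the unlabeled data. The objective \eqref{eq:objective}, the form of its
population minimizer, and the correlation score are from \citet{shi2026}. Our
two deterministic steps, Theorem~\ref{thm:pop} and Corollary~\ref{cor:corr},
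condense calculations in their appendix. The change of method is in the
probabilistic step.

\paragraph{Shifted and Offset Processes.}
Fast rates for bounded least squares in terms of empirical $L^1$ covers
originate with \citet{lee1996}. Processes that compare a mean with a multiple
of an empirical mean were studied by \citet{wegkamp2003} and
\citet{lecue2012}. The closest alternative to our proof is the offset
Rademacher method of \citet{liang2015}, developed further by \citet{duan2023}
and \citet{kanade2024}. \citet[Theorem~3]{liang2015} separate the excess loss
into a multiplier process and a quadratic process, symmetrize with an
independent copy, and apply two contraction arguments before turning to a
cover. \citet[Lemma~5]{zhivotovskiy2018} give a short ghost-sample
symmetrization whose offset is the function itself. That offset acts as a
penalty for nonnegative functions, whereas excess losses take both signs.

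Our use of $\cosh t\le e^{t^2/2}$ against a negative quadratic term is the
calculation behind the finite-class lemma of \citet{liang2015}. The saving is
in reaching that calculation: one use of Jensen's inequality takes the place of
the decomposition, the symmetrization, and the contractions.

\paragraph{Random Selectors.}
We borrow the device of choosing a random subset and integrating out some of
the variables from the standard proof of decoupling; see \citet{vershynin2011}.
Comparing two halves of a sample is also the idea behind maximal discrepancy
\citep{bartlett2002}. Exponential inequalities that weight the two outcomes of
a fair selector unequally are used for fast rates by \citet{steinke2020} and
\citet{grunwald2021}. In those works the selector chooses between a training
point and a ghost point. Here it chooses the role of an observed point.

\subsection{Notation}

The classes $\F$ and $\G$ are closed convex sets of square-integrable functions
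of $x$ and of $z=(x,w)$, respectively. A function of $x$ is also regarded as a
function of $z$. We write $\theta=(f,g)$ for an element of
$\Theta\coloneqq\F\times\G$, and $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for
the Euclidean norm and inner product.

Given points $z^N=(z_1,\dots,z_N)$, the covering number
$\mathcal N_{1,\infty}(\epsilon,\Theta,z^N)$ is the least size of a set
$\Gamma\subset\Theta$ such that each $(f,g)\in\Theta$ has some
$(f',g')\in\Gamma$ with
\[
\frac1N\sum_{i=1}^N|f(x_i)-f'(x_i)|\le\epsilon
\qquad\text{and}\qquad
\frac1N\sum_{i=1}^N|g(z_i)-g'(z_i)|\le\epsilon .
\]
We follow the usual convention, on which the original proof also relies, that
suprema over $\Theta$ are measurable.

\section{Risk Bounds}\label{sec:risk}

\paragraph{Residual Form.}
To treat the two kinds of observation together, define
\[
r_i(\theta)\coloneqq
\begin{cases}
\big(f(X_i)-Y_i,\ \sqrt\lambda\,(g(Z_i)-Y_i)\big), & i\le n,\\[2pt]
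g(Z_i)-f(X_i), & i>n .
\end{cases}
\]
Then $\hat{\mathcal L}(\theta)=N^{-1}\sum_i|r_i(\theta)|^2$. The population
objective is $\mathcal L(\theta)\coloneqq N^{-1}\sum_i\E|r_i(\theta)|^2$, where
$\theta$ is held fixed in the expectation.

\paragraph{Population Minimizers.}
Consider the pair $\theta^\star=(f^\star,g^\star)$ given by
\[
f^\star\coloneqq\mu,\qquad g^\star\coloneqq\frac{m\mu+n\lambda\eta}{m+n\lambda},
\]
and measure both objectives relative to it:
\[
\Delta(\theta)\coloneqq\mathcal L(\theta)-\mathcal L(\theta^\star),\qquad
\hat\Delta(\theta)\coloneqq\hat{\mathcal L}(\theta)-\hat{\mathcal L}(\theta^\star).
\]

\begin{theorem}[Pythagorean Identity]\label{thm:pop}
Suppose that $\mu\in\F$ and $\mu,\eta\in\G$. Then $\theta^\star\in\Theta$, and
for all $\theta\in\Theta$,
\begin{equation}\label{eq:pyth}
\Delta(\theta)=\frac1N\sum_{i=1}^N\E|r_i(\theta)-r_i(\theta^\star)|^2 .
\end{equation}
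In particular, $\theta^\star$ is the unique minimizer of $\mathcal L$ over
$\Theta$, up to null sets.
\end{theorem}

\paragraph{Correlation Controlled Risk Bound.}
Let $\hat\theta=(\hat f,\hat g)$ be any estimator with values in $\Theta$, and
let $Z=(X,W)$ be a test point independent of it. Set
\[
\sigma_f^2\coloneqq\E\big[(\hat f(X)-\mu(X))^2\big],\qquad
\sigma_g^2\coloneqq\E\big[(\hat g(Z)-g^\star(Z))^2\big],
\]
where the expectations are over both $\cD$ and $Z$. The correlation score of
\citet{shi2026} is
\[
\rho_\star\coloneqq
\frac{\big|\E\big[(\hat f(X)-\mu(X))(\hat g(Z)-g^\star(Z))\big]\big|}
{\sigma_f\,\sigma_g}\in[0,1],
\]
with $\rho_\star=0$ when $\sigma_f\sigma_g=0$. It enters the bounds through
\[
\gamma_{n,m,\lambda}(\rho_\star)\coloneqq
1-\frac{m^2\rho_\star^2}{N(m+n\lambda)}\ \ge\ \frac nN .
\]

\begin{corollary}[Correlation Controlled Risk Bound]\label{cor:corr}
Under the hypotheses of Theorem~\ref{thm:pop},
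\[
\gamma_{n,m,\lambda}(\rho_\star)\,\E\big[(\hat f(X)-\mu(X))^2\big]
\le\E\big[\Delta(\hat\theta)\big].
\]
\end{corollary}

\subsection{Main Risk Bound}

\begin{assumption}\label{as:bounded}
For some $B\ge1$, all functions in $\F$ and $\G$ take values in $[-B,B]$, and
$|Y|\le B$ almost surely.
\end{assumption}

The size of the model classes at scale $\epsilon$ is measured by
\[
\Ent(\epsilon)\coloneqq
1+\sup_{z^N}\log\mathcal N_{1,\infty}(\epsilon,\F\times\G,z^N).
\]

\begin{theorem}[Risk Bound]\label{thm:risk}
Suppose that $\mu\in\F$, that $\mu,\eta\in\G$, and that
Assumption~\ref{as:bounded} holds. Let $0<\epsilon\le4B/N$. Then, for every
estimator $(\hat f,\hat g)$ with values in $\F\times\G$,
\[
\E\big[(\hat f(X)-\mu(X))^2\big]\le
\frac{1}{\gamma_{n,m,\lambda}(\rho_\star)}
\left(\frac{256\,B^2(\lambda+1)\,\Ent(\epsilon)}{N}
+2\,\E\big[\hat\Delta(\hat f,\hat g)\big]\right).
\]
\end{theorem}

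\begin{remark}[Relation to the Original Statement]
The choice $\epsilon=1/(1280B(\lambda+1)N)$, which is allowed because $B\ge1$,
gives Theorem~2.7 of \citet{shi2026} with $C_1=256$. The constant that can be
read from their proof is $8192(1+\log30)$. Since $\Ent$ is nonincreasing, the
choice $\epsilon=4B/N$ is at least as good, and it removes $\lambda$ from the
entropy term. As in the original, $\hat\Delta(\hat f,\hat g)$ may have either
sign.
\end{remark}

\begin{remark}[Deviation Bound]
The proof establishes the exponential moment bound \eqref{eq:mgf} below. By
Markov's inequality, for each $t>0$ it holds with probability at least
$1-e^{-t}$ that
\[
\Delta(\theta)\le2\hat\Delta(\theta)
+\frac{256\,B^2(\lambda+1)\,(\Ent(\epsilon)+t)}{N}
\qquad\text{for all }\theta\in\Theta .
\]
\end{remark}

\section{Conclusion}

The risk bound for coupled training follows from a Pythagorean identity and an
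average over the subsets of the sample. The averaging needs the observations to
be independent but not identically distributed, so mixing labeled and unlabeled
data adds no work.

\paragraph{Limitations.}
We keep the square loss and the boundedness and realizability assumptions of
the original theorem, and we have not optimized the constant. \citet{shi2026}
also prove a convergence rate for a greedy algorithm. That result is separate
from the risk bound, and we neither use nor reprove it.

\begin{thebibliography}{99}

\bibitem[Bartlett et~al.(2002)]{bartlett2002}
P.~L. Bartlett, S.~Boucheron, and G.~Lugosi.
Model selection and error estimation.
\emph{Machine Learning}, 48:85--113, 2002.

\bibitem[Duan et~al.(2023)]{duan2023}
C.~Duan, Y.~Jiao, L.~Kang, X.~Lu, and J.~Z. Yang.
Fast excess risk rates via offset Rademacher complexity.
In \emph{ICML}, PMLR 202:8697--8716, 2023.

\bibitem[Gr\"unwald et~al.(2021)]{grunwald2021}
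P.~Gr\"unwald, T.~Steinke, and L.~Zakynthinou.
PAC-Bayes, MAC-Bayes and conditional mutual information: Fast rate bounds that
handle general VC classes.
In \emph{COLT}, 2021. arXiv:2106.09683.

\bibitem[Gy\"orfi et~al.(2002)]{gyorfi2002}
L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak, and H.~Walk.
\emph{A Distribution-Free Theory of Nonparametric Regression}.
Springer, 2002.

\bibitem[Kanade et~al.(2024)]{kanade2024}
V.~Kanade, P.~Rebeschini, and T.~Va\v{s}kevi\v{c}ius.
Exponential tail local Rademacher complexity risk bounds without the Bernstein
condition.
\emph{Journal of Machine Learning Research}, 25, 2024. arXiv:2202.11461.

\bibitem[Lecu\'e and Mitchell(2012)]{lecue2012}
G.~Lecu\'e and C.~Mitchell.
Oracle inequalities for cross-validation type procedures.
\emph{Electronic Journal of Statistics}, 6:1803--1837, 2012.

\bibitem[Lee et~al.(1996)]{lee1996}
W.~S. Lee, P.~L. Bartlett, and R.~C. Williamson.
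Efficient agnostic learning of neural networks with bounded fan-in.
\emph{IEEE Transactions on Information Theory}, 42(6):2118--2132, 1996.

\bibitem[Liang et~al.(2015)]{liang2015}
T.~Liang, A.~Rakhlin, and K.~Sridharan.
Learning with square loss: Localization through offset Rademacher complexity.
In \emph{COLT}, 2015. arXiv:1502.06134.

\bibitem[Shi et~al.(2026)]{shi2026}
J.~Shi, O.~Hagrass, and J.~M. Klusowski.
Coupled training with privileged information and unlabeled data.
In \emph{ICML}, 2026. arXiv:2605.23268.

\bibitem[Steinke and Zakynthinou(2020)]{steinke2020}
T.~Steinke and L.~Zakynthinou.
Reasoning about generalization via conditional mutual information.
In \emph{COLT}, 2020.

\bibitem[Vapnik and Vashist(2009)]{vapnik2009}
V.~Vapnik and A.~Vashist.
A new learning paradigm: Learning using privileged information.
\emph{Neural Networks}, 22:544--557, 2009.

\bibitem[Vershynin(2011)]{vershynin2011}
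R.~Vershynin.
A simple decoupling inequality in probability theory. Expository note, 2011.
\url{https://www.math.uci.edu/~rvershyn/papers/decoupling-simple.pdf}.

\bibitem[Wegkamp(2003)]{wegkamp2003}
M.~Wegkamp.
Model selection in nonparametric regression.
\emph{Annals of Statistics}, 31(1):252--273, 2003.

\bibitem[Xia and Wainwright(2024)]{xia2024}
E.~Xia and M.~J. Wainwright.
Prediction aided by surrogate training. arXiv preprint, 2024.

\bibitem[Zhivotovskiy and Hanneke(2018)]{zhivotovskiy2018}
N.~Zhivotovskiy and S.~Hanneke.
Localization of VC classes: Beyond local Rademacher complexities.
\emph{Theoretical Computer Science}, 742:27--49, 2018.
Numbering as in arXiv:1606.00922.

\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:pop}}

Since $\G$ is convex, $g^\star\in\G$. Put $u=f(X)-\mu(X)$ and
$v=g(Z)-g^\star(Z)$. Identity \eqref{eq:pyth} says that the cross term in the
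expansion of $\mathcal L(\theta)$ around $\theta^\star$ vanishes. Using
$(m+n\lambda)g^\star=m\mu+n\lambda\eta$, we compute
\begin{align*}
\sum_i\E\big\langle r_i(\theta^\star),\,r_i(\theta)-r_i(\theta^\star)\big\rangle
&=\E\big[n(\mu-Y)u+n\lambda(g^\star-Y)v+m(g^\star-\mu)(v-u)\big]\\
&=\E\big[\{n(\mu-Y)+m(\mu-g^\star)\}\,u\big]+n\lambda\,\E\big[(\eta-Y)\,v\big].
\end{align*}
The first term is zero because $u$ is a function of $X$ and
$\E[Y\mid X]=\E[g^\star(Z)\mid X]=\mu(X)$. The second is zero because $v$ is a
function of $Z$. This proves \eqref{eq:pyth}, which written out reads
\begin{equation}\label{eq:quadratic}
N\Delta(\theta)=n\,\E[u^2]+n\lambda\,\E[v^2]+m\,\E[(v-u)^2].
\end{equation}
The right side is nonnegative, and it is zero only if $u=v=0$ almost surely.
\qed

\subsection{Proof of Corollary~\ref{cor:corr}}

Let $b=m/N$ and $c=(m+n\lambda)/N$. Evaluate \eqref{eq:quadratic} at
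$\hat\theta$, average over the data, and complete the square:
\[
\E\big[\Delta(\hat\theta)\big]
\ge\sigma_f^2-2b\rho_\star\sigma_f\sigma_g+c\,\sigma_g^2
\ge\Big(1-\frac{b^2\rho_\star^2}{c}\Big)\sigma_f^2
=\gamma_{n,m,\lambda}(\rho_\star)\,\sigma_f^2 .
\]
This is the claim. \qed

\subsection{Proof of Theorem~\ref{thm:risk}}

The probabilistic work is done by the next lemma, in which $\Theta$ may be any
index set. Let $\psi(x)\coloneqq x-2x^2$.

\begin{lemma}[Random Splitting]\label{lem:split}
Let $S_1,\dots,S_N$ be independent, and for each $\theta\in\Theta$ let
$h_i(\theta)\in[-\frac14,\frac14]$ be a measurable function of $S_i$. Let $M$
and $\delta$ be constants. Suppose that for every realization of the sample
there is a set $\Gamma\subset\Theta$ of size at most $M$ such that each
$\theta\in\Theta$ has some $\theta'\in\Gamma$ with
$\sum_i|h_i(\theta)-h_i(\theta')|\le\delta$. Then
\[
\E\sup_{\theta\in\Theta}e^{V(\theta)/2}\le Me^{2\delta},
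\qquad\text{where}\quad
V(\theta)\coloneqq\sum_{i=1}^N\Big(\E\big[\psi(h_i(\theta))\big]-h_i(\theta)\Big).
\]
\end{lemma}

\begin{proof}
For $I\subset\{1,\dots,N\}$, let
\[
R_I(\theta)\coloneqq\sum_{i\notin I}\psi(h_i(\theta))-\sum_{i\in I}h_i(\theta),
\]
and let $\E_{I^c}$ denote integration over $(S_i)_{i\notin I}$ with the other
observations held fixed.

\medskip\noindent\textbf{Step 1. Split the sample.}
Each index belongs to exactly half of the subsets, so
$V(\theta)/2=2^{-N}\sum_I\E_{I^c}R_I(\theta)$. By Jensen's inequality,
\[
\sup_\theta e^{V(\theta)/2}
\le\sup_\theta\,2^{-N}\sum_I\E_{I^c}\,e^{R_I(\theta)}
\le2^{-N}\sum_I\E_{I^c}\sup_\theta e^{R_I(\theta)} .
\]
Independence gives $\E\,\E_{I^c}=\E$. It therefore suffices to bound
$2^{-N}\sum_I\sup_\theta e^{R_I(\theta)}$ by $Me^{2\delta}$ for every fixed
sample.

\medskip\noindent\textbf{Step 2. Sum over the splits.}
Fix the sample and its set $\Gamma$, which does not depend on $I$. Since
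$|\psi'|\le2$ on $[-\frac14,\frac14]$, replacing $\theta$ by its neighbor in
$\Gamma$ changes each $R_I$ by at most $2\delta$. Hence
\[
2^{-N}\sum_I\sup_{\theta\in\Theta}e^{R_I(\theta)}
\le e^{2\delta}\sum_{\theta\in\Gamma}2^{-N}\sum_Ie^{R_I(\theta)}
=e^{2\delta}\sum_{\theta\in\Gamma}\prod_{i=1}^N
\frac{e^{\psi(h_i(\theta))}+e^{-h_i(\theta)}}{2}.
\]
Every factor in the product is at most one. Indeed, $|x|\le\frac14$ implies
$(1-x)^2\le2$, so
\[
\frac{e^{x-2x^2}+e^{-x}}{2}=e^{-x^2}\cosh(x-x^2)
\le\exp\Big(-x^2+\frac{x^2(1-x)^2}{2}\Big)\le1 .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
We may assume that $\Ent(\epsilon)<\infty$ and, after discarding a null set,
that $|Y_i|\le B$ for all $i\le n$. Put $K=B^2(\lambda+1)$, so that
$|r_i(\theta)|\le2\sqrt K$ for all $i$ and all $\theta\in\Theta$. We apply
Lemma~\ref{lem:split} to
\[
h_i(\theta)\coloneqq\frac{|r_i(\theta)|^2-|r_i(\theta^\star)|^2}{64K}
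\in\Big[-\frac1{16},\frac1{16}\Big].
\]
Factoring the difference of squares gives
\begin{equation}\label{eq:lip}
|h_i(\theta)-h_i(\theta')|\le\frac{|r_i(\theta)-r_i(\theta')|}{16\sqrt K}
\le\frac{|f(X_i)-f'(X_i)|+|g(Z_i)-g'(Z_i)|}{16B}.
\end{equation}
Summing \eqref{eq:lip} over $i$ and using $2N\epsilon/(16B)\le\frac12$, we see
that a smallest $\epsilon$-cover at $Z_1,\dots,Z_N$ satisfies the hypothesis of
the lemma with $\delta=\frac12$ and $M=e^{\Ent(\epsilon)-1}$.

Next take $\theta'=\theta^\star$ in the first inequality of \eqref{eq:lip}.
Since $h_i(\theta^\star)=0$, identity \eqref{eq:pyth} gives
$\sum_i\E[h_i(\theta)^2]\le N\Delta(\theta)/(256K)$. Consequently,
\[
V(\theta)\ge\frac{N\Delta(\theta)}{64K}-\frac{2N\Delta(\theta)}{256K}
-\frac{N\hat\Delta(\theta)}{64K}
=\frac{N}{128K}\big(\Delta(\theta)-2\hat\Delta(\theta)\big),
\]
and the lemma yields
\begin{equation}\label{eq:mgf}
\E\exp\Big(\frac{N}{256K}\,
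\sup_{\theta\in\Theta}\big[\Delta(\theta)-2\hat\Delta(\theta)\big]\Big)
\le e^{\Ent(\epsilon)} .
\end{equation}
By Jensen's inequality, every estimator $\hat\theta$ with values in $\Theta$
therefore satisfies
\[
\E\big[\Delta(\hat\theta)\big]
\le\frac{256K\,\Ent(\epsilon)}{N}+2\,\E\big[\hat\Delta(\hat\theta)\big].
\]
The theorem now follows from Corollary~\ref{cor:corr}.
\end{proof}

\end{document}
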